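# A three-sentence proof of the stability of the sparsest overcomplete representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a signal with a sparse representation $\mathbf s_0$ over a redundant dictionary $\mathbf A$ be observed with noise of norm at most $\varepsilon$. Babaie-Zadeh and Jutten showed that if $\ell=2\|\mathbf s_0\|_0<\mathrm{spark}(\mathbf A)$, then every sparsest decomposition with tolerance $\delta\ge\varepsilon$ is within $(\delta+\varepsilon)/\sigma_{\min}^{(\ell)}$ of $\mathbf s_0$. Here $\sigma_{\min}^{(\ell)}$ is the least singular value among the $\ell$-column submatrices of $\mathbf A$. This note proves their theorem, at full strength, in three sentences and without the lemma on appending columns that they use. The proof is simpler than the original one. It is, however, a compressed form of a known argument, and it matches rather than improves on the proof of Demanet and Nguyen. We also show that both of its inequalities can be equalities simultaneously, for every sparsity level and all admissible $\delta$ and $\varepsilon$.

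**Index Terms.** Sparse decomposition, overcomplete dictionaries, spark, stability, singular values.

## I. Introduction

Let $\mathbf A$ be a real $n\times m$ matrix with $m>n$. Its columns are called *atoms*, and $\|\mathbf s\|_0$ denotes the number of non-zero entries of a vector $\mathbf s$. A signal $\mathbf x_0=\mathbf A\mathbf s_0$ has infinitely many representations over these atoms, and one usually looks for the sparsest. Three questions arise about the effect of noise on this representation:

1. **Stability:** Is the error at most proportional to the noise level?
2. **Proof:** How little is needed to establish this?
3. **Tightness:** Does a short proof lose anything in the constant?

The first question is settled, and this note concerns the other two. Section II reviews the earlier work and says what is and is not gained here. Section III contains the proof, Section IV extends it to arbitrary estimates, and Section V treats tightness.

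## II. Problem statement

### A. Stability against noise?

Let $\mathrm{spark}(\mathbf A)$ be the size of a smallest linearly dependent set of atoms. A representation with $\|\mathbf s_0\|_0<\frac12\mathrm{spark}(\mathbf A)$ is the unique sparsest one [1], [2]. For a noisy observation $\mathbf x=\mathbf A\mathbf s_0+\mathbf n$, Donoho, Elad and Temlyakov [3] studied the problem

$$
(P_{0,\delta}):\qquad \text{Minimize } \|\mathbf s\|_0\quad\text{s.t.}\quad\|\mathbf x-\mathbf A\mathbf s\|_2\le\delta .
$$

For unit-norm atoms with coherence $M$ (the largest absolute inner product of two distinct atoms), they proved stability when $\|\mathbf s_0\|_0<(1+M^{-1})/2$. Babaie-Zadeh and Jutten [4, Theorem 4] proved it throughout the uniqueness range. Their result is Theorem 1 below.

### B. Which proofs are known?

The proofs known to us share one idea: the error vector is sparse and has a small image under $\mathbf A$. This idea goes back at least to [3], and related bounds for pairs of sparse approximations appear in [5]. It also underlies the restricted isometry analysis in [6, Ch. 5] and its abstract version in [7].

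The proof in [4] keeps exactly the atoms on which the error is non-zero. Their number is unknown, so the resulting singular value has to be compared with $\sigma_{\min}^{(\ell)}$. This is done through a lemma stating that appending a column to a tall matrix cannot increase its smallest singular value. The same lemma is used in [8].

The shortest proof known to us is that of Demanet and Nguyen [9, Theorem 4(i)]. It is written for $\delta=\varepsilon$ and extends at once to $\delta\ge\varepsilon$. It attributes the lower bound for vectors with *at most* $\ell$ non-zero entries to the definition of the constant, which involves *exactly* $\ell$ columns. The small step between the two is left to the reader. Index sets of exactly the required size are used explicitly by Malek-Mohammadi *et al.* [10], in a longer argument that also covers approximately sparse estimates.

### C. Our contribution

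We select exactly $\ell$ atoms at the outset, after which the theorem is a single chain of two inequalities. Compared with [4], this removes the lemma on appending columns, the monotonicity of the sequence $\sigma_{\min}^{(j)}$, and the auxiliary reconstructed signal.

Compared with [9], the proof covers all $\delta\ge\varepsilon$ and makes the implicit step explicit, but its ingredients are the same. **We have not found a proof strictly simpler than that of [9]**, and the ideas of Section III belong to the works cited above. Section V adds an exact equality case, which shows that neither of the two remaining inequalities can be replaced by a cruder estimate.

## III. The main theorem

We use two notations:

- For an index set $J$, let $\mathbf A_J$ and $\mathbf s_J$ consist of the columns of $\mathbf A$ and the entries of $\mathbf s$ indexed by $J$.
- For $1\le j<\mathrm{spark}(\mathbf A)$, let $\sigma_{\min}^{(j)}=\min_{|J|=j}\sigma_{\min}(\mathbf A_J)$. Such sets $J$ exist because $\mathrm{spark}(\mathbf A)\le n+1\le m$. Each $\mathbf A_J$ has independent columns, so $\sigma_{\min}^{(j)}>0$.

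The only property of singular values needed is the basic one, that for a tall or square matrix $\mathbf B$,

$$
\|\mathbf B\mathbf v\|_2\ge\sigma_{\min}(\mathbf B)\,\|\mathbf v\|_2 . \tag{1}
$$

Indeed, if the $\mathbf u_i$ form an orthonormal eigenbasis of $\mathbf B^T\mathbf B$ with eigenvalues $\sigma_i^2$, then $\|\mathbf B\mathbf v\|_2^2=\sum_i\sigma_i^2(\mathbf u_i^T\mathbf v)^2$.

**Theorem 1 (Stability of $P_{0,\delta}$ [4]).** *Let $\mathbf x=\mathbf A\mathbf s_0+\mathbf n$ with $\|\mathbf n\|_2\le\varepsilon\le\delta$, and let $0<\ell=2\|\mathbf s_0\|_0<\mathrm{spark}(\mathbf A)$. Then every solution $\hat{\mathbf s}$ of $P_{0,\delta}$ satisfies*

$$
\|\hat{\mathbf s}-\mathbf s_0\|_2\le\frac{\delta+\varepsilon}{\sigma_{\min}^{(\ell)}} . \tag{2}
$$

**Remark 1.** The atoms need not be normalized. The case $\mathbf s_0=\mathbf 0$ is left out only because $\sigma_{\min}^{(0)}$ is undefined. In that case $\mathbf 0$ is feasible, so $\hat{\mathbf s}=\mathbf 0$ and the error vanishes.

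*Proof of Theorem 1:* Since $\mathbf s_0$ is feasible, $\|\hat{\mathbf s}\|_0\le\|\mathbf s_0\|_0$. Hence some set $J$ of exactly $\ell$ indices contains the supports of both vectors. Applying (1) to $\mathbf A_J$ and $(\hat{\mathbf s}-\mathbf s_0)_J$, and then the triangle inequality, gives

$$
\sigma_{\min}^{(\ell)}\,\|\hat{\mathbf s}-\mathbf s_0\|_2\;\le\;\|\mathbf A(\hat{\mathbf s}-\mathbf s_0)\|_2\;=\;\|(\mathbf A\hat{\mathbf s}-\mathbf x)+\mathbf n\|_2\;\le\;\delta+\varepsilon .\qquad\blacksquare \tag{3}
$$

**Remark 2.** Inequality (1) allows $\mathbf v$ to have zero entries. Unused atoms in $J$ therefore do no harm, and submatrices of different sizes never have to be compared. Overlapping supports and the case $\hat{\mathbf s}=\mathbf s_0$ need no separate treatment.

## IV. A generalized stability theorem

The optimality of $\hat{\mathbf s}$ served only to bound the size of its support. The same chain thus applies to an estimate obtained in any way.

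**Theorem 2 (Stability of arbitrary estimates).** *Let $\mathbf x=\mathbf A\mathbf s_0+\mathbf n$ with $\|\mathbf n\|_2\le\varepsilon$, and let $\|\mathbf x-\mathbf A\hat{\mathbf s}\|_2\le\delta$. If $j\ge1$ is an integer with $\|\mathbf s_0\|_0+\|\hat{\mathbf s}\|_0\le j<\mathrm{spark}(\mathbf A)$, then*

$$
\|\hat{\mathbf s}-\mathbf s_0\|_2\le\frac{\delta+\varepsilon}{\sigma_{\min}^{(j)}} . \tag{4}
$$

*Proof:* Choose a set $J$ of exactly $j$ indices containing both supports. Then (3) holds with $j$ in place of $\ell$. $\blacksquare$

**Remark.** Taking $j=\mathrm{spark}(\mathbf A)-1$ gives the remaining two bounds of [4], namely its inequality (15) and its Theorem 5, again without monotonicity. Taking $\delta=\varepsilon=0$ gives the uniqueness theorem of [1], [2].

## V. Tightness of the bound

It is shown in [9, Theorem 1] that, for $\delta=\varepsilon$, no estimator can improve on (2) in the worst case by more than a factor of four. For $P_{0,\delta}$ itself, the following example gives exact equality.

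**Theorem 3 (Equality case).** *Let $k\ge1$ be an integer, and let $\delta\ge\varepsilon\ge0$ with $\delta>0$. There exist an overcomplete dictionary with unit-norm atoms and spark greater than $2k$, a vector $\mathbf s_0$ with $\|\mathbf s_0\|_0=k$, a noise vector of norm $\varepsilon$, and a solution $\hat{\mathbf s}$ of $P_{0,\delta}$ for which (2) is an equality.*

*Proof:* We first construct the dictionary, and then the signal.

*The dictionary.* Let $\mathbf e_1,\dots,\mathbf e_k,\mathbf f_1,\dots,\mathbf f_k$ be orthonormal vectors in $\mathbb R^{6k}$. Put $t=1/\sqrt{8k}$ and $c=\sqrt{1-t^2}$, and take the $k$ pairs of atoms

$$
\mathbf a_i=c\,\mathbf e_i-t\,\mathbf f_i,\qquad \mathbf b_i=c\,\mathbf e_i+t\,\mathbf f_i .
$$

In the $4k$-dimensional orthogonal complement of their span, add the $4k+1$ unit vertices of a regular simplex centered at the origin. Distinct vertices have inner product $-1/(4k)$. This gives $6k+1$ unit-norm atoms in $\mathbb R^{6k}$.

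The Gram matrix of any $2k$ atoms is block diagonal, with blocks of three kinds:

- A complete pair $\mathbf a_i,\mathbf b_i$ has inner product $1-2t^2$, so its block has least eigenvalue $2t^2=1/(4k)$.
- A single member of a pair gives the eigenvalue $1$.
- A set of $p\le2k$ simplex vertices gives the least eigenvalue $1-(p-1)/(4k)>1/2$.

Hence $\mathrm{spark}(\mathbf A)>2k$ and $\sigma_{\min}^{(2k)}=1/(2\sqrt k)$.

*The signal.* Put $\alpha=\sqrt2\,(\delta+\varepsilon)$. Let $\mathbf s_0$ have the coefficient $\alpha$ on each $\mathbf a_i$, let $\hat{\mathbf s}$ have the coefficient $\alpha$ on each $\mathbf b_i$, and let all other coefficients be zero. With the unit vector $\mathbf u=k^{-1/2}\sum_i\mathbf f_i$, we have

$$
\mathbf A(\hat{\mathbf s}-\mathbf s_0)=2\alpha t\sqrt k\,\mathbf u=(\delta+\varepsilon)\,\mathbf u .
$$

Take $\mathbf n=\varepsilon\mathbf u$. Then $\mathbf A\hat{\mathbf s}-\mathbf x=\delta\mathbf u$, so $\hat{\mathbf s}$ is feasible.

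Any $\mathbf s$ with $\|\mathbf s\|_0<k$ omits both atoms of some pair $i$, and all other atoms are orthogonal to $\mathbf e_i$. Since $c^2\ge7/8$,

$$
\|\mathbf x-\mathbf A\mathbf s\|_2\ge\mathbf e_i^T\mathbf x=\alpha c>\delta ,
$$

so $\mathbf s$ is infeasible. Therefore $\hat{\mathbf s}$ is a solution of $P_{0,\delta}$. Finally,

$$
\|\hat{\mathbf s}-\mathbf s_0\|_2=\alpha\sqrt{2k}=2\sqrt k\,(\delta+\varepsilon)=\frac{\delta+\varepsilon}{\sigma_{\min}^{(2k)}} .\qquad\blacksquare
$$

**Remark.** In this example both inequalities in (3) are equalities. Theorem 3 concerns the constant only: it does not exclude the existence of a different, simpler proof.

## VI. Conclusion

Stability over the whole uniqueness range follows from covering the two supports by $\ell$ atoms and applying the basic singular value inequality and the triangle inequality once each. This removes the auxiliary lemma from the proof in [4] and gives all the stability bounds of that paper, with a constant in (2) that is attained. The argument is as short as that of [9] and rests on the same idea.

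## References

[1] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, no. 5, pp. 2197–2202, 2003.

[2] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[3] D. L. Donoho, M. Elad, and V. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inform. Theory*, vol. 52, no. 1, pp. 6–18, 2006.

[4] M. Babaie-Zadeh and C. Jutten, "On the stable recovery of the sparsest overcomplete representations in presence of noise," arXiv:1006.0304, 2010.

[5] R. Gribonval, R. M. Figueras i Ventura, and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, no. 3, pp. 496–510, 2006.

[6] M. Elad, *Sparse and Redundant Representations*, Springer, 2010.

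[7] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez, and R. Gribonval, "Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems," arXiv:1311.6239, 2013.

[8] M. Babaie-Zadeh, C. Jutten, and H. Mohimani, "On the error of estimating the sparsest solution of underdetermined linear systems," *IEEE Trans. Inform. Theory*, vol. 57, no. 12, pp. 7840–7855, 2011.

[9] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[10] M. Malek-Mohammadi, C. R. Rojas, M. Jansson, and M. Babaie-Zadeh, "Upper bounds on the error of sparse vector and low-rank matrix recovery," arXiv:1504.03195, 2015.
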